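# Fully-Corrective Boosting with Squared Hinge: A Short Proof of the Fast Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Zhang and Lin showed that fully-corrective greedy boosting with the squared hinge loss, stopped early, has excess misclassification error $\mathcal O((m/\log m)^{-1/4})$ on $m$ samples under a sparseness assumption. Under the Tsybakov noise condition with exponent $q$, the rate becomes $\mathcal O((m/\log m)^{-\frac{q+1}{2(q+2)}})$. We give a short, self-contained proof of both results and of the oracle inequality behind them. The statistical part of the argument is a single bound on the expected supremum of a product, obtained by multiplying out random signs and counting the cells cut out by $2m$ hyperplanes. No covering numbers are needed, and the only tail bound used is Markov's inequality.

## I. Introduction

Boosting builds a classifier by adding weak learners one at a time. In its *fully-corrective greedy* (FCG) form, all selected coefficients are refitted after each addition. The empirical risk then decreases quickly [1], [2], but the coefficients obey no a priori bound. A generalization analysis must therefore handle all combinations of $k$ weak learners, however large their coefficients.

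For the square loss, Barron, Cohen, Dahmen and DeVore [3] did this by truncating the estimator and combining the deviation inequality of Lee, Bartlett and Williamson [4] with a covering number estimate of Haussler's type [5]. Zeng, Zhang and Lin [6] obtained classification rates for the squared hinge loss. Their proof uses Talagrand's inequality, a ratio-type deviation inequality [7, Theorem 11.6], the covering estimate of [3], and a separate Bernstein bound for the comparison function.

General tools can shorten parts of that argument. Offset Rademacher processes [8], [9] avoid Talagrand's inequality, but still pass through contraction, a covering of the class and a sub-Gaussian estimate. Closest to our approach is the work of Grünwald and Mehta [10], who bound excess risks by a Shtarkov integral, which is an expected supremum of products. They then estimate that integral by Talagrand's inequality and entropy bounds.

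The purpose of this paper is to show that such a supremum can be bounded directly in a few lines. The contributions are as follows.

- *Technical side:* Theorem 3 replaces all the deviation inequalities and covering estimates above. It symmetrizes a product whose factors are linear in the random signs, so the average over the signs is exactly one. There is no variance term to absorb and no discretization error.
- *Theoretical side:* We recover Theorems 1, 2 and 4 of [6]. The oracle inequality has explicit constants and holds for every dictionary size, and the noise exponent $q=\infty$ is included.

Several ingredients are borrowed. The ghost sample is due to Vapnik and Chervonenkis [11], and exponential moments under sample swaps are used in [12], [13]. Uniform random thresholds are the usual way to pass from functions to their subgraphs [5]. Products of linear factors are familiar from testing by betting [14]. Lemma 1 is a weak form of Schläfli's count (see [15]), Proposition 1 is the greedy estimate of [1], [2], [6], and the comparison inequalities at the end are standard [16]. We prove every step we use. What appears to be new is Theorem 3 and the derivation of the oracle inequality from it.

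Section II describes the method, Section III states the learning rates, Section IV contains the proofs, and Section V concludes. The Appendix concerns a sign convention in the algorithm.

## II. The Method

### A. Boosting with the fully-corrective greedy update

Let $D=\{z_i=(x_i,y_i)\}_{i=1}^m$ be a sample in $Z=X\times\{-1,1\}$, with $m\ge2$. Let $\mathcal G_n=\{g_j\}_{j=1}^n$ be a set of measurable weak learners with $\|g_j\|_\infty\le1$. For $h\in\operatorname{span}\mathcal G_n$, let $\|h\|_{\ell^1}$ be the least value of $\sum_j|\alpha_j|$ over representations $h=\sum_j\alpha_jg_j$. Thus $\|h\|_\infty\le\|h\|_{\ell^1}$.

For the squared hinge loss $\phi(u)=(1-u)_+^2$, the empirical risk and its derivative in the direction $g$ are
$$
\mathcal E_D(f)=\frac1m\sum_{i=1}^m\phi(y_if(x_i)),\qquad
(\nabla\mathcal E_D(f),g)=\frac1m\sum_{i=1}^m\phi'(y_if(x_i))\,y_ig(x_i).
$$

> **Algorithm 1** (FCGBoosting [6]). Start from $f_{D,0}=0$. For $k=1,2,\dots$:
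>
> 1. Choose $g_{j_k}\in\mathcal G_n$ maximizing $|(\nabla\mathcal E_D(f_{D,k-1}),g)|$.
> 2. Let $f_{D,k}$ minimize $\mathcal E_D$ over $\operatorname{span}\{g_{j_1},\dots,g_{j_k}\}$.

Ties may be broken arbitrarily. A minimizer exists because $m\mathcal E_D(f)$ is the squared distance from $(y_if(x_i))_i$ to $[1,\infty)^m$, and the distance between two polyhedra is attained.

Step 1 allows each weak learner to enter with either sign, as the proof in [6] does. The rule displayed there has no absolute value, which makes no difference when $\mathcal G_n=-\mathcal G_n$. The Appendix shows that the rates can fail if only one sign is allowed.

### B. Squared hinge loss

Let $\pi u=\max\{-1,\min\{1,u\}\}$ denote truncation. We need two facts about $\phi$. First, it is convex with a $2$-Lipschitz derivative, so
$$
\phi(u+v)\le\phi(u)+\phi'(u)v+v^2. \tag{1}
$$
Second, for $y=\pm1$ and $u\in\mathbb R$,
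$$
(y-\pi u)^2\le\phi(yu)\le(y-u)^2, \tag{2}
$$
with equality throughout when $|u|\le1$. Indeed, the three terms equal $\min\{4,(1-yu)_+^2\}$, $(1-yu)_+^2$ and $(1-yu)^2$.

## III. Generalization Error Analysis

Suppose that the $z_i$ are independent with law $\rho$. Write $\rho_X$ for the marginal on $X$ and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$. Put
$$
\eta(x)=\mathbb P[y=1\mid x],\qquad f_\rho(x)=\mathbb E[y\mid x]=2\eta(x)-1.
$$
The misclassification error $\mathcal R(\mathcal C)=\mathbb P[\mathcal C(x)\ne y]$ is smallest for $f_c=\operatorname{sgn}(f_\rho)$, where $\operatorname{sgn}(0)=1$. The symbol $\sim$ means equality up to fixed positive factors.

The first hypothesis of [6] is a sparseness condition.

**Assumption 1.** For some constants $r,C_1,C_2>0$, there is $h_0\in\operatorname{span}\mathcal G_n$ with
$$
\|\eta-1/2-h_0\|_\rho\le C_1n^{-r},\qquad \|h_0\|_{\ell^1}\le C_2.
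$$

**Theorem 1.** *Suppose that Assumption 1 holds, $n\sim m^a$ with $a\ge1$, $r\ge\frac1{4a}$, and $k\sim\sqrt{m/\log m}$. For each $0<\delta<1$, with probability at least $1-\delta$,*
$$
\mathcal R(\operatorname{sgn}(f_{D,k}))-\mathcal R(f_c)\le C_3\Big(\frac m{\log m}\Big)^{-1/4}\log\frac4\delta,
$$
*where $C_3$ depends on neither $m$ nor $\delta$.*

The rate improves when $\eta$ is seldom close to $1/2$, as quantified by Tsybakov's condition [17].

**Assumption 2.** For some $0\le q\le\infty$ and $\hat c_q>0$,
$$
\rho_X(\{x:|\eta(x)-1/2|\le\hat c_qt\})\le t^q\qquad\text{for all }t>0.
$$

**Theorem 2.** *Add Assumption 2 to the hypotheses of Theorem 1. For each $0<\delta<1$, with probability at least $1-\delta$,*
$$
\mathcal R(\operatorname{sgn}(f_{D,k}))-\mathcal R(f_c)\le C_4\Big(\frac m{\log m}\Big)^{-\frac{q+1}{2(q+2)}}\log\frac4\delta,
$$
*where $C_4$ depends on neither $m$ nor $\delta$. For $q=\infty$ the exponent is $-1/2$.*

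## IV. Proofs

We first prove the product inequality, then the numerical convergence rate, and finally combine the two. Let $\Sigma_k$ be the set of linear combinations of at most $k$ weak learners, so that $f_{D,k}\in\Sigma_k$. Put
$$
N=\big(n(2m+1)\big)^k.
$$

### A. A maximal inequality for products

If $w\ge0$ and $\mathbb Ew\le1$, then $\mathbb E\prod_iw(z_i)\le1$. The maximum of $N$ such products therefore has expectation at most $N$. The next theorem gives the same bound for a family indexed by the infinite set $\Sigma_k$.

**Theorem 3.** *Let $W:Z\times\mathbb R\to[\frac12,\frac32]$ be measurable. Suppose that each $W(z,\cdot)$ is continuous and monotone, in a direction that may depend on $z$. Write $w_f(z)=W(z,f(x))$ for $z=(x,y)$. If $\mathcal F\subset\Sigma_k$ is a fixed nonempty set and $\mathbb Ew_f\le1$ for all $f\in\mathcal F$, then*
$$
\mathbb E\sup_{f\in\mathcal F}\prod_{i=1}^mw_f(z_i)\le N.
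$$

The proof uses one counting fact. By a *half-space* we mean a set $\{c\in\mathbb R^k:\langle v,c\rangle>s\}$, where $v=0$ is allowed.

**Lemma 1.** *For half-spaces $H_1,\dots,H_M$ in $\mathbb R^k$, the vector $(\mathbf 1_{H_i}(c))_{i\le M}$ takes at most $(M+1)^k$ values as $c$ ranges over $\mathbb R^k$.*

*Proof.* This is clear if $M=0$ or $k=0$. By induction on $M$, the first $M-1$ half-spaces partition $\mathbb R^k$ into at most $M^k$ convex cells. A cell split by $H_M$ meets the hyperplane $\partial H_M$, which is a copy of $\mathbb R^{k-1}$. By induction again, at most $M^{k-1}$ cells do so. Finally, $M^k+M^{k-1}\le(M+1)^k$. ∎

*Proof of Theorem 3.* By continuity we may replace $\mathcal F$ with a countable dense subset, so that all suprema are measurable. Independently of $D$ and of each other, draw $z_{m+1},\dots,z_{2m}$ from $\rho$ and $t_1,\dots,t_{2m}$ uniformly from $[\frac12,\frac32]$. Define
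$$
b_i(f)=\mathbf 1\{w_f(z_i)>t_i\},\qquad
\mathcal P=\{(b_1(f),\dots,b_{2m}(f)):f\in\mathcal F\}.
$$
Fix one of the $n^k$ lists of $k$ weak learners. Since $W(z_i,\cdot)$ is continuous and monotone, the condition $b_i(f)=1$ defines a half-space in the $k$ coefficients of $f$. Lemma 1 thus gives $|\mathcal P|\le N$.

Given $D$, the bits $b_i(f)$ of a fixed $f\in\mathcal F$ are independent. Their means are $w_f(z_i)-\frac12$ for $i\le m$ and $\mathbb Ew_f-\frac12$ for $i>m$. Hence
$$
\prod_{i=1}^mw_f(z_i)\le\prod_{i=1}^m\big(1+w_f(z_i)-\mathbb Ew_f\big)
=\mathbb E\Big[\prod_{i=1}^m\big(1+b_i(f)-b_{m+i}(f)\big)\,\Big|\,D\Big].
$$
Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of everything else. Swapping $(z_i,t_i)$ with $(z_{m+i},t_{m+i})$ whenever $\sigma_i=-1$ preserves the joint law of the $2m$ pairs. Therefore
$$
\begin{aligned}
\mathbb E\sup_{f\in\mathcal F}\prod_{i=1}^mw_f(z_i)
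&\le\mathbb E\max_{b\in\mathcal P}\prod_{i=1}^m(1+b_i-b_{m+i})\\
&=\mathbb E\max_{b\in\mathcal P}\prod_{i=1}^m\big(1+\sigma_i(b_i-b_{m+i})\big)\\
&\le\mathbb E\sum_{b\in\mathcal P}\prod_{i=1}^m\big(1+\sigma_i(b_i-b_{m+i})\big)
=\mathbb E|\mathcal P|\le N.
\end{aligned}
$$
The last line holds because each product is nonnegative and has average $1$ over the signs. ∎

### B. Numerical convergence

**Proposition 1.** *If $h\in\operatorname{span}\mathcal G_n$ and $\|h\|_{\ell^1}\le B$ with $B>0$, then for all $k\ge1$,*
$$
\mathcal E_D(f_{D,k})-\mathcal E_D(h)\le 4B^2/k.
$$

*Proof.* The sequence $e_j=\mathcal E_D(f_{D,j})-\mathcal E_D(h)$ is nonincreasing, and we may assume $e_k>0$. For $0\le j<k$, let $G_j=\max_{g\in\mathcal G_n}|(\nabla\mathcal E_D(f_{D,j}),g)|$. Since $f_{D,j}$ minimizes $\mathcal E_D$ over a linear space, $(\nabla\mathcal E_D(f_{D,j}),f_{D,j})=0$. Convexity then gives
$$
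e_j\le(\nabla\mathcal E_D(f_{D,j}),f_{D,j}-h)\le BG_j.
$$
Refitting does at least as well as any step along the newly selected learner. By (1),
$$
e_{j+1}\le e_j+\min_{s\in\mathbb R}(sG_j+s^2)=e_j-\frac{G_j^2}4\le e_j-\frac{e_je_{j+1}}{4B^2}.
$$
Thus $1/e_{j+1}\ge1/e_j+1/(4B^2)$. Summing over $j$ gives $1/e_k\ge k/(4B^2)$. ∎

### C. Learning rate analysis

Since $f_\rho(x)=\mathbb E[y\mid x]$, every bounded measurable $f$ satisfies
$$
\mathbb E(y-f(x))^2=\mathbb E(y-f_\rho(x))^2+\|f-f_\rho\|_\rho^2. \tag{3}
$$
Write $\mathcal E(f)=\mathbb E\phi(yf(x))$. By (3) and the equality case of (2),
$$
\Delta(f):=\mathcal E(\pi f)-\mathcal E(f_\rho)=\|\pi f-f_\rho\|_\rho^2\le4.
$$
Both learning rates come from the following oracle inequality.

**Theorem 4.** *Fix $k\ge1$, $B>0$ and $h\in\operatorname{span}\mathcal G_n$ with $\|h\|_{\ell^1}\le B$. For each $0<\delta<1$, with probability at least $1-\delta$,*
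$$
\Delta(f_{D,k})\le2\|h-f_\rho\|_\rho^2+\frac{6B^2}k+9(B+3)^2\,\frac{k\log(n(2m+1))+\log(1/\delta)}m. \tag{4}
$$

*Proof.* Set
$$
A=\|h-f_\rho\|_\rho^2,\qquad L=(B+3)^2,\qquad\lambda=\frac1{6L},\qquad
\varepsilon=\frac{4B^2}k+\frac{\log(N/\delta)}{\lambda m}.
$$
Then (4) fails exactly when $f_{D,k}$ belongs to the deterministic set
$$
\mathcal F=\{f\in\Sigma_k:\Delta(f)>2A+\tfrac32\varepsilon\}.
$$
We may assume that $\mathcal F$ is nonempty, which forces $\varepsilon<4<L$.

Let $\ell_f(z)=(y-\pi f(x))^2-(y-h(x))^2$. It factors as $(\pi f-h)(\pi f+h-2y)$, and each factor has absolute value at most $B+3$. Together with (3), this gives
$$
|\ell_f|\le L,\qquad\mathbb E\ell_f=\Delta(f)-A,\qquad
\mathbb E\ell_f^2\le L\|\pi f-h\|_\rho^2\le2L(\Delta(f)+A).
$$

We check that Theorem 3 applies to $w_f=e^{\lambda(\varepsilon-\ell_f)}$. Its values lie in $[e^{-1/3},e^{1/3}]\subset[\frac12,\frac32]$. It is a continuous monotone function of $f(x)$, because $y=\pm1$ is an endpoint of the range of $\pi$. For $f\in\mathcal F$, the inequality $e^{-u}\le1-u+u^2$ on $[-1,1]$ gives
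$$
\mathbb Ee^{-\lambda\ell_f}\le1-\lambda(\Delta(f)-A)+\frac\lambda3(\Delta(f)+A)
=1-\frac{2\lambda}3(\Delta(f)-2A)\le1-\lambda\varepsilon\le e^{-\lambda\varepsilon},
$$
so $\mathbb Ew_f\le1$.

On the other hand, (2) and Proposition 1 show that every sample satisfies
$$
\frac1m\sum_{i=1}^m\ell_{f_{D,k}}(z_i)\le\mathcal E_D(f_{D,k})-\mathcal E_D(h)\le\frac{4B^2}k.
$$
By the choice of $\varepsilon$, this says that $\prod_{i=1}^mw_{f_{D,k}}(z_i)\ge N/\delta$. Markov's inequality and Theorem 3 now yield
$$
\mathbb P[f_{D,k}\in\mathcal F]\le\mathbb P\Big[\sup_{f\in\mathcal F}\prod_{i=1}^mw_f(z_i)\ge\frac N\delta\Big]\le\delta.\qquad∎
$$

Under Assumption 1, take $h=2h_0$ and $B=2C_2$, so that $\|h-f_\rho\|_\rho^2\le4C_1^2n^{-2r}$. If $n\sim m^a$, then $\log(n(2m+1))=\mathcal O(\log m)$. For each $k\ge1$, inequality (4) therefore gives, with probability at least $1-\delta$,
$$
\mathcal E(\pi f_{D,k})-\mathcal E(f_\rho)\le\tilde C\Big(n^{-2r}+\frac1k+\frac{k\log m+\log(1/\delta)}m\Big). \tag{5}
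$$
Here $\tilde C$ depends only on $C_1$, $C_2$, $a$ and the constants in $n\sim m^a$. This implies [6, Theorem 4], whose last term is $\frac{k\log m}m\log\frac2\delta$.

*Proof of Theorem 1.* Write $\Delta=\Delta(f_{D,k})$. The hypotheses give $n^{-2r}=\mathcal O(m^{-1/2})$ and $k\sim\sqrt{m/\log m}$. By (5), with probability at least $1-\delta$,
$$
\Delta\le C\Big(\frac m{\log m}\Big)^{-1/2}\log\frac4\delta, \tag{6}
$$
where $C$ depends on neither $m$ nor $\delta$.

Let $S=\{x:\operatorname{sgn}(f_{D,k}(x))\ne f_c(x)\}$. At a point of $S$, the conditional error probability exceeds that of $f_c$ by $|2\eta-1|=|f_\rho|$. Also $|f_\rho|\le|\pi f_{D,k}-f_\rho|$ on $S$, because the two functions differ in sign. By the Cauchy–Schwarz inequality,
$$
\mathcal R(\operatorname{sgn}(f_{D,k}))-\mathcal R(f_c)=\int_S|f_\rho|\,d\rho_X
\le\Big(\int_Sf_\rho^2\,d\rho_X\Big)^{1/2}\le\Delta^{1/2}. \tag{7}
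$$
The claim follows from (6), since $\log(4/\delta)\ge1$. ∎

*Proof of Theorem 2.* By (7) we may assume $\Delta>0$. For $t>0$, split $S$ according to whether $|f_\rho|\le2\hat c_qt$. Assumption 2 and the bound $\int_Sf_\rho^2\,d\rho_X\le\Delta$ give
$$
\int_S|f_\rho|\,d\rho_X\le2\hat c_qt^{q+1}+\frac\Delta{2\hat c_qt}.
$$
If $q<\infty$, the choice $t=\Delta^{1/(q+2)}$ makes the right side equal to $\big(2\hat c_q+\frac1{2\hat c_q}\big)\Delta^{\frac{q+1}{q+2}}$. If $q=\infty$, the choice $t=1/2$ makes it equal to $\Delta/\hat c_q$. In both cases the claim follows from (6) and $\log(4/\delta)\ge1$. ∎

## V. Conclusion

The learning rates of FCGBoosting follow from the classical greedy recursion and one maximal inequality for products. The truncated squared hinge loss is monotone in the prediction, so a random threshold turns each observation into a half-space of coefficients. The number of cells cut out by these half-spaces is the only measure of complexity needed, which explains why large coefficients do no harm.

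## Appendix: Both Signs Are Needed in the Selection Step

Suppose that step 1 of Algorithm 1 maximized $-(\nabla\mathcal E_D(f_{D,k-1}),g)$ over a dictionary that is not symmetric. Let $x$ be uniform on $\{1,2\}$, with $y=1$ at $x=1$ and $y=-1$ at $x=2$. Take $g_1=\mathbf 1_{\{1\}}$ and $g_j=\mathbf 1_{\{2\}}/(j-1)$ for $2\le j\le n$. Assumption 1 holds for every $r$, with $h_0=(g_1-g_2)/2$.

With probability $1-2^{-m}$ the sample contains the point $2$. In that case, whenever $f(2)=0$, the score $-(\nabla\mathcal E_D(f),g_j)$ is nonnegative for $j=1$ and negative for $j\ge2$. Hence $g_1$ is selected at every step, $f_{D,k}(2)=0$ for all $k$, and the excess misclassification error is at least $1/2$. The theorems of [6] must therefore be read with both signs available, as in Algorithm 1.
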